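# A Short Proof of Almost Sure Clarke Stationarity for Spherical MADS with Independent Polls and Extrapolating Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selvan, Borckmans, Chattopadhyay and Absil minimize a range-based contrast for independent component analysis by a randomized mesh adaptive direct search (MADS) on a product of spheres. Their main theorem asserts that a convergent refining subsequence exists and that every such subsequence has a Clarke stationary limit. We give a short, self-contained proof that this holds with probability one. The starting matrix is nonsingular, the poll directions are drawn anew at each poll, as in the original proof, and the search step is taken to be the usual extrapolation of the last successful step. The proof rests on one observation: near a nonstationary point, a single favorable poll direction leads to a decrease that is bounded below independently of the mesh size. No denseness of refining directions is needed. An example shows that the theorem is false if the search step is arbitrary.

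**Keywords:** Clarke stationary point, extrapolation, mesh adaptive direct search, range-based contrast, unit-norm constraint

## 1 Introduction

Independent component analysis (ICA) seeks a matrix that turns observed mixtures into signals that are as independent as possible. For bounded sources, one may minimize a contrast built from the ranges of the outputs (Pham, 2000), estimated by order statistics (Vrins et al., 2007). This contrast is nonsmooth, and its natural domain is the set of matrices with unit-norm columns.

Selvan et al. (2013) deal with both features by moving the LTMADS method of Audet and Dennis (2006) to the surface of a cube, which is in radial bijection with the sphere. The resulting algorithm is called LTSMADS. Its main convergence result is their Theorem 10. The proof introduces adapted directions to account for changes of face, and shows that the Clarke derivative is nonnegative along their limits (Theorems 4 and 5). It then compares adapted and original directions (Lemma 6 and Theorem 7) and imports a denseness theorem for LTMADS (Theorem 8).

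The last step has a gap. It bounds the probability that a random direction falls in a given ball. A refining subsequence, however, consists of *failed* polls, so it is selected after the directions have been seen. Proposition 7 below shows that this distinction matters.

In this paper, we argue with successful polls instead. Near a nonstationary point, the first poll direction is a descent direction with probability bounded below. When it is, the search keeps lengthening the step until the objective has dropped by a fixed amount. This can happen only a bounded number of times, so the expected number of small polls near that point is finite. One lemma and this count replace the chain of results above, and no result of MADS theory is invoked.

Two conventions fix the algorithm to which the proof applies.

1. **Independent polls.** The random directions are drawn anew at each poll. This is the model used explicitly in the proof of (Selvan et al., 2013, Th. 8). The original LTMADS stores one direction per mesh size, and the description of LTSMADS can also be read that way. For that variant we prove a weaker statement (Proposition 6).
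2. **Extrapolating search.** LTSMADS tries a search point after every success. The text of its Algorithm 2 available to us does not display a formula for this point. We use the dynamic search of LTMADS, on which the algorithm is modeled, and allow any expansion factor greater than one. Some condition on the search is necessary (Proposition 7).

Several ingredients have precedents. The closest argument is that of Greenstein and Hallak (2026), who also obtain stationarity by showing that a fixed decrease would otherwise recur forever. They add to the algorithm a random trial step whose length does not shrink; the revealing poll of Audet et al. (2024) is a related device. Here the step of fixed length comes from the search itself. Geometric step expansion is standard in derivative-free line searches (Fasano et al., 2014; Palmieri et al., 2026), where it is combined with a sufficient decrease test and with subsequences of dense directions. Kungurtsev et al. (2022) treat such methods on manifolds, absorbing the retraction error by Lipschitz continuity, as we do for scaling and rounding. Our counterexample bounds the total distance traveled in the manner of Huang and Zhang (2026).

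Section 2 fixes notation and Section 3 states the algorithm. Section 4 proves the theorem for locally Lipschitz functions, and Section 5 specializes it to the range-based contrast. Section 6, which is not needed for the proof, examines the two conventions. Section 7 concludes.

## 2 Notation and Definitions

Fix $n\ge2$ and $q\ge1$, and let $\Omega$ be the set of real $n\times q$ matrices with no zero column. The sphere corresponds to $q=1$ and ICA to $q=n$. Throughout, $\|\cdot\|$ is the largest absolute value of an entry.

The locally Lipschitz map $C$ divides each column $x$ of a matrix in $\Omega$ by $\|x\|$. Its image $\mathcal C$ is a product of cube surfaces and is compact. When $1/\mu$ is a positive integer, $M_\mu(X)$ is obtained by rounding each entry of $C(X)$ to a nearest multiple of $\mu$. It lies in the finite mesh $\mathcal C\cap\mu\mathbb Z^{n\times q}$, and
$$\|M_\mu(X)-C(X)\|\le\mu/2. \tag{1}$$

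A *face* $F$ of $\mathcal C$ is obtained by selecting one position in each column and fixing the entry there to $1$ or to $-1$. Its tangent space $T_F$ consists of the matrices that vanish in the selected positions. We identify $T_F$ with $\mathbb R^d$, where $d=q(n-1)$.

The *chart* $\varphi$ of $F$ divides each column by the absolute value of its selected entry. Near any point of $F$, it is a smooth map into the affine space $F+T_F$ and is the identity on that space. Moreover, $\varphi\circ C=\varphi$ and $C\circ\varphi=C$.

The starting point $X_0$ has columns among the signed coordinate vectors.

**Assumption A.** The function $f:\Omega\to\mathbb R\cup\{+\infty\}$ is invariant under positive scaling of each column, and $f(X_0)<\infty$. The set $\mathcal L=\{X\in\mathcal C:f(X)\le f(X_0)\}$ is compact, and $f$ is Lipschitz near each of its points.

**Definition 1 (Clarke stationary point).** Let $f$ be Lipschitz near $X$, and put
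$$f^\circ(X;V)=\limsup_{Y\to X,\ \tau\downarrow0}\frac{f(Y+\tau V)-f(Y)}{\tau}.$$
The point $X$ is *Clarke stationary* if $f^\circ(X;V)\ge0$ for all $V\in\mathbb R^{n\times q}$.

By scale invariance, it makes no difference whether the columns of $X$ are normalized on the cube or on the sphere.

If $X\in F$, it suffices to test directions in $T_F$. Indeed, for diagonal $\Lambda$ and small $\tau$,
$$f(Y+\tau X\Lambda)-f(Y)=f(Y+\tau X\Lambda)-f(Y+\tau Y\Lambda)=O(\tau\|Y-X\|),$$
so $f^\circ(X;X\Lambda)=0$. Any $V$ can be moved into $T_F$ by adding a suitable $X\Lambda$. This does not increase $f^\circ(X;V)$, because $f^\circ(X;\cdot)$ is subadditive (Clarke, 1983, Prop. 2.1.1).

## 3 LTSMADS Algorithm on a Product of Spheres

The poll size is $t_k=2^{-\ell_k}$, where $\ell_k\ge0$ is an integer, and the mesh size is $t_k^2$. Trial points are rounded to the finest mesh used so far, whose size is $\mu_k=\min_{i\le k}t_i^2$. Fix $\gamma>1$ and $\rho\ge2$.

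**Algorithm (LTSMADS).** For $k=0,1,2,\dots$:

1. *Search.* If $k>0$ and $f(X_k)<f(X_{k-1})$, the only trial point is
$$M_{\mu_k}\big(X_k+\gamma(X_k-X_{k-1})\big). \tag{2}$$
2. *Poll.* Otherwise, select a face $F\ni X_k$ by a fixed rule, and draw a list $\Xi_k$ of directions in $T_F$ as described below. The trial points are $M_{\mu_k}(X_k+t_k^2\xi)$, $\xi\in\Xi_k$, in the order of the list.
3. *Move.* Let $X_{k+1}$ be the first trial point with value below $f(X_k)$. If there is none, the iteration *fails* and $X_{k+1}=X_k$.
4. *Update.* After a failed poll, choose $t_{k+1}\in[t_k/\rho,\,t_k/2]$. In every other case, choose $t_{k+1}\in[t_k,1]$. The choice may depend on the history of the run.

The dynamic search of LTMADS, $X_{k-1}+4(X_k-X_{k-1})$, corresponds to $\gamma=3$. The point (2) is well defined, since every column of its argument has norm at least one. As in the general scheme of (Selvan et al., 2013, Algorithm 1), a failed search does not refine the mesh. That paper leaves the passage from one sphere to a product to the reader; we poll in the full tangent space $T_F$.

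### 3.1 Poll Directions

At each poll, a vector $b\in\mathbb Z^d$ is drawn using new random choices. One uniformly chosen entry equals $\pm1/t_k$, with a uniform sign. The other entries are independent and uniform on the integers of absolute value less than $1/t_k$.

A random triangular construction completes $b$ to a basis, using integer vectors of norm $1/t_k$ that vanish in the chosen position. The list $\Xi_k$ consists of this basis in uniformly random order, followed by its negatives. Thus $b$ comes first with probability $1/d$, whatever its value. The other directions play no part in the convergence proof.

Let $V_k$ be $t_k$ times the first element of $\Xi_k$, so that the first trial point is $M_{\mu_k}(X_k+t_kV_k)$. The following count is essentially that of (Audet and Dennis, 2006, Th. 4.3).

**Proposition 1.** *Let $\hat V\in\mathbb R^d$ with $\|\hat V\|=1$, and let $0<\delta\le1$. At a poll with $t_k<\delta$, the conditional probability given the past that $\|V_k-\hat V\|<\delta$ is at least*
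$$p=\frac{(\delta/4)^{d-1}}{2d^2}.$$

*Proof.* Fix an entry of $\hat V$ equal to $\pm1$. With probability $1/(2d^2)$, the vector $b$ comes first and $t_kb$ agrees with $\hat V$ in that entry. Each remaining entry of $t_kb$ is uniform on $t_k\mathbb Z\cap(-1,1)$. This set has fewer than $2/t_k$ points, and at least $\lceil\delta/t_k\rceil-1\ge\delta/(2t_k)$ of them are at distance less than $\delta$ from any given point of $[-1,1]$. ∎

## 4 Convergence Analysis of LTSMADS

Assumption A is in force throughout this section. All iterates lie in $\mathcal L$.

**Definition 2 (refining subsequence).** A subsequence $\{X_k\}_{k\in K}$ is *refining* if the iterations $k\in K$ are failed polls, all on the same face, and $t_k\to0$ along $K$.

Existence follows from the usual finite-mesh argument.

**Proposition 2.** *Every run has a convergent refining subsequence. Its indices can be taken in $K_0=\{k:t_{k+1}<\min_{i\le k}t_i\}$.*

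*Proof.* Suppose that $\inf_kt_k>0$. The meshes are nested, so all iterates lie in one finite mesh, and only finitely many iterations succeed. Eventually every iteration is a failed poll, so $t_k\to0$, a contradiction.

Hence $K_0$ is infinite. Its elements are failed polls, and $t_k\le\rho t_{k+1}\to0$ along $K_0$. Since $\mathcal C$ is compact and has finitely many faces, a subsequence converges and uses a single face. ∎

The next lemma is deterministic. Its point is that $\eta$ does not depend on the poll size.

**Lemma 3.** *Let $F$ be a face and let $\hat X\in\mathcal L\cap F$ be nonstationary. There exist $\hat V\in T_F$ with $\|\hat V\|=1$, $\delta\in(0,1)$ and $\eta>0$ with the following property. If iteration $k$ is a poll on $F$ with*
$$\|X_k-\hat X\|<\delta,\qquad t_k<\delta,\qquad\|V_k-\hat V\|<\delta,$$
*then this poll and the searches that immediately follow it decrease $f$ by at least $\eta$.*

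*Proof.* Choose $\hat V\in T_F$ of norm one with $f^\circ(\hat X;\hat V)<0$. By Definition 1 and the Lipschitz property, there are $c>0$ and $r\in(0,1)$ such that
$$f(Z+\tau W)\le f(Z)-c\tau\qquad\text{if }\ \|Z-\hat X\|\le r,\ \ \|W-\hat V\|\le r,\ \ 0\le\tau\le r. \tag{3}$$

In the chart $\varphi$ of $F$, the steps of the algorithm are linear up to small errors. More precisely, after decreasing $r$, there is $A\ge1$ such that
$$\|\varphi(M_\mu(Z))-Z\|\le A\mu, \tag{4}$$
$$\big\|\varphi\big(M_\mu(Y+\gamma(Y-Y'))\big)-Z-\gamma(Z-Z')\big\|\le A\big(\|Z-Z'\|^2+\mu\big) \tag{5}$$
whenever $Z,Z'\in F+T_F$ are within $r$ of $\hat X$, $Y=C(Z)$, $Y'=C(Z')$ and $\mu\le r$. To see this, note that by (1) and $\varphi\circ C=\varphi$, omitting $M_\mu$ changes the value of $\varphi$ by $O(\mu)$. This gives (4). For (5), put $H=Y-Y'$, which is $O(\|Z-Z'\|)$. By Taylor's formula at $Y$, both $\varphi(Y+\gamma H)-Z$ and $\gamma(Z-Z')$ equal $\gamma\varphi'(Y)H+O(\|H\|^2)$.

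Set $\kappa=\gamma/(\gamma-1)$ and $\delta=r/(1+5A\kappa)$, and let $k$ be as in the statement. Put $\tau_i=\gamma^it_k$, and let $m$ be the last index with $\tau_m<\delta$. Then
$$\tau_m\ge\delta/\gamma,\qquad\tau_0+\dots+\tau_m\le\kappa\delta,\qquad\mu:=\mu_k\le\tau_0^2.$$
A success does not change $\mu_k$. So, for as long as its first trial point is accepted, the algorithm visits
$$Y_0=X_k,\qquad Y_1=M_\mu(X_k+t_kV_k),\qquad Y_{i+1}=M_\mu\big(Y_i+\gamma(Y_i-Y_{i-1})\big).$$
Write $Z_i=\varphi(Y_i)$, and define $W_i$ by $Z_{i+1}=Z_i+\tau_iW_i$. We claim that
$$\|Z_i-\hat X\|\le r\quad\text{and}\quad\|W_i-\hat V\|\le\delta+5A(\tau_0+\dots+\tau_i)\le r\qquad(0\le i\le m). \tag{6}$$

For $i=0$, we have $Z_0=X_k$, and (4) applied to $X_k+t_kV_k$ gives $\|W_0-V_k\|\le A\tau_0$. Now let $1\le i\le m$, and assume (6) for all smaller indices. Then $\|W_j\|\le2$ for $j<i$, so $\|Z_i-\hat X\|\le\delta+2\kappa\delta\le r$. Applying (5) to $Z_i$ and $Z_{i-1}$ yields
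$$\tau_i\|W_i-W_{i-1}\|\le A(4\tau_{i-1}^2+\mu)\le5A\tau_i^2,$$
which proves (6).

Since $f(Y_i)=f(Z_i)$, (3) and (6) give $f(Y_{i+1})\le f(Y_i)-c\tau_i$ for $0\le i\le m$. Hence $Y_1,\dots,Y_{m+1}$ are all accepted, and the last of these steps alone decreases $f$ by at least $\eta=c\delta/\gamma$. ∎

**Theorem 4.** *Under Assumption A, the algorithm of Section 3 has a convergent refining subsequence. With probability one, the limits of all its convergent refining subsequences are Clarke stationary.*

*Proof.* Existence is Proposition 2. Fix $F$ and $\hat X$ as in Lemma 3, with the corresponding $\hat V,\delta,\eta$. Consider the events
$$E_k=\{\text{iteration $k$ is a poll on $F$},\ \|X_k-\hat X\|<\delta,\ t_k<\delta\},\qquad G_k=E_k\cap\{\|V_k-\hat V\|<\delta\}.$$
The event $E_k$ is determined before $\Xi_k$ is drawn, so $\mathbb P(G_k)\ge p\,\mathbb P(E_k)$ by Proposition 1. Each time some $G_k$ occurs, $f$ drops by at least $\eta$ before the next poll. Therefore
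$$p\sum_k\mathbb P(E_k)\ \le\ \mathbb E\Big[\sum_k\mathbf 1_{G_k}\Big]\ \le\ \frac{f(X_0)-\min_{\mathcal L}f}{\eta}\ <\ \infty. \tag{7}$$
So, almost surely, only finitely many $E_k$ occur.

For each face $F$, the open balls $\{X:\|X-\hat X\|<\delta\}$ obtained in this way cover the nonstationary points of $\mathcal L\cap F$. Choose a countable subcover for each face. With probability one, the conclusion just reached holds for all the chosen balls at once.

If a refining subsequence on a face $F$ had a nonstationary limit, this limit would lie in one of the balls chosen for $F$. The corresponding events $E_k$ would then occur infinitely often, which has been excluded. ∎

*Remark 1.* Theorems 5 and 7 of Selvan et al. (2013) hold for any search. They are not needed here, but they can be read off from (3) and (4). A poll step $H$ with $\|H\|\le t_k$ has the adapted step $\hat H=\varphi(M_{\mu_k}(X_k+H))-X_k=H+O(t_k^2)$. If $\|H\|/t_k$ is bounded below, the two steps have the same limiting directions as $t_k\to0$, which is their Theorem 7. At small failed polls near a nonstationary $\hat X$, (3) keeps the direction of $\hat H$ away from $\hat V$, which is the contrapositive of their Theorem 5.

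## 5 Application to the Range-based ICA Contrast

Let $m_1,\dots,m_T\in\mathbb R^n$ be the observations, and let $1\le h\le T/2$ be an integer. For $x\in\mathbb R^n$, let $y_{(1)}\le\dots\le y_{(T)}$ be the numbers $x^\top m_i$ in increasing order. The range estimate and the contrast are
$$N(x)=\frac1h\sum_{i=1}^h\big(y_{(T-i+1)}-y_{(i)}\big),\qquad f(X)=\sum_{j=1}^n\log N(x^{(j)})-\log|\det X|, \tag{8}$$
where $x^{(j)}$ is the $j$th column of $X$. Like Selvan et al., we assume that $N(x)>0$ for $x\ne0$. This means that the observations do not lie in an affine hyperplane.

We now obtain Theorem 10 of (Selvan et al., 2013), with its implicit "with probability one" written out.

**Theorem 5.** *Apply LTSMADS, with independent polls and the search (2), to the contrast (8), starting from a nonsingular $X_0$. There is a convergent refining subsequence. With probability one, the limit of every convergent refining subsequence is a Clarke stationary point of $f$.*

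*Proof.* We check Assumption A with $q=n$. Multiplying a column by $\lambda>0$ adds $\log\lambda$ both to the sum in $f$ and to $\log|\det X|$, so $f$ is unchanged. Order statistics are Lipschitz functions of the sample, so $N$ is Lipschitz. Hence $f:\Omega\to\mathbb R\cup\{+\infty\}$ is continuous, is infinite exactly at the singular matrices, and is Lipschitz near every other matrix. In particular, $\mathcal L$ is closed in $\mathcal C$ and contains only nonsingular matrices. Theorem 4 applies. ∎

## 6 Role of the Two Conventions

### 6.1 Stored Directions

Suppose that $b$ is drawn only at the first poll of each size, and is reused whenever that size recurs.

**Proposition 6.** *For this variant, under Assumption A and with the search (2), almost surely every limit point of $\{X_k\}_{k\in K_0}$ is Clarke stationary. In particular, almost surely some refining subsequence converges to a Clarke stationary point.*

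*Proof.* In the proof of Theorem 4, add to $E_k$ the condition that no earlier poll had size $t_k$. Proposition 1 applies at such polls, so (7) and the covering argument are unchanged. For $k\in K_0$, iteration $k+1$ is such a poll and $X_{k+1}=X_k$; moreover, $t_{k+1}\to0$ along $K_0$. Passing to a subsequence on one face proves the first claim. The second follows from Proposition 2. ∎

This gives the full conclusion of Theorem 5 for stored directions in two cases. One is that the whole sequence converges, as in the experiments of Selvan et al. The other is that the poll size is never increased, since every failed poll then belongs to $K_0$. We do not prove the full conclusion for stored directions in general.

### 6.2 Arbitrary Search Steps

The original argument uses no property of the search point beyond its lying on the mesh. With independent polls, that is not enough.

**Proposition 7.** *There are a contrast (8), an admissible update rule and a search on the mesh, used in place of (2), with the following property. With independent polls and with probability at least $1/2$, every refining subsequence converges to a nonstationary point.*

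*Proof.* Take $n=2$, $h=1$ and the four observations $\pm(2,0)\pm(\frac12,-\frac12)$. Then $N(x)=4|x_1|+|x_1-x_2|$. For $|u|,|v|<1$, put $X(u,v)=\begin{pmatrix}1&v\\u&1\end{pmatrix}$. We have
$$e^{f(X(u,v))}=(5-u)\frac{1-v+4|v|}{1-uv}\ \ge\ (5-u)\frac{1+3|v|}{1+|v|}\ \ge\ (5-u)(1+|v|), \tag{9}$$
with equality when $v=0$. No point $X(u,0)$ is stationary: the partial derivative of $f$ in the lower left entry is continuous near that point and equals $-1/(5-u)$ there.

Start at $X(0,0)$ with $t_0=1/32$. Halve $t_k$ after a failed poll and keep it otherwise, as rule (10) of Selvan et al. permits. Let the search propose $X(u,0)$ at $X(u,v)$, and the current point elsewhere. Follow the run until $|u|\ge1/2$, if this ever happens. Until then, scaling and rounding have no effect, and by (9) every poll takes place at $v=0$.

Consider a poll of size $t$. With probability $1/2$, the large entry of $b$ is in the $u$ position, and the other basis vector is then parallel to the $v$ axis. Given this, the $v$ entry of $tb$ has absolute value at least $1/2$ with probability at least $1/2$. If both events occur, all four trial points have $|v|\ge t/2$. By (9), they satisfy
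$$e^f\ge(5-u-t)(1+t/2)>5-u.$$
Thus each poll fails with conditional probability at least $1/4$.

The expected number of polls of each size is therefore at most $4$. The sum of the sizes of all polls has expectation at most $4\cdot2t_0=1/4$. By Markov's inequality, this sum is less than $1/2$ with probability at least $1/2$.

A poll changes $u$ by at most its size, and a search does not change $u$. On the event just described, $|u|$ therefore never reaches $1/2$, and $u$ converges to some $u^*$. Every refining subsequence then converges to the nonstationary point $X(u^*,0)$. ∎

## 7 Conclusion

With independent polls and an extrapolating search, the convergence theorem for LTSMADS follows from Lemma 3 and the count (7). Changes of face and rounding enter only as second-order errors in one chart. The conclusion holds almost surely for all refining subsequences at once, without assuming that the iterates converge or that the refining directions are dense. The range-based contrast enters only through Assumption A.
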